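# The Geometry of Exact MAP Relaxations in Continuous MRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

The local consistency relaxation of MAP inference is known to be tight for log-concave and for log-supermodular potentials. In this work, we determine all of the reasons that it can be tight for a family of smooth, bounded potentials containing a smoothness prior. The state space is a manifold with no given linear structure, metric or order, and the prior is arbitrary up to two regularity conditions. We show that the relaxation is tight on every graph if and only if the state space is a product of two factors. On one, the potentials are log-concave with respect to a common midpoint map. On the other, they are log-supermodular with respect to a parallel field of cones, which need not define a lattice. For every other family, a 2-cover witnesses the gap and MAP inference is NP-hard to approximate. For scalar variables, the two known classes are therefore the only ones, up to a change of variable. In higher dimensions, we obtain a curvature obstruction to tightness and a new tight class of nonconvex models over covariance matrices.

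## 1 Introduction

Many graphical models have continuous variables: intensities, directions, probability vectors or covariance matrices. Finding a most probable assignment in such a model is a nonconvex problem, and a standard approach is to optimize over locally consistent marginals instead. We would like to know which potentials can be used without making this relaxation inexact.

Two answers are known. Wald and Globerson [1] proved tightness for log-concave decomposable models. Ruozzi [2] characterized the value of the relaxation by graph covers, used this to treat log-concave and log-supermodular decomposable models together, and asked how the two classes are related. The log-supermodular case was developed further in [3; 4]. For finite state spaces, Thapper and Živný [5] showed that every family is either tight or NP-hard, the tight ones being those with a symmetric fractional polymorphism [6]. For infinite state spaces, polymorphisms give sufficient conditions [7; 8]. These results do not say what the tight continuous families are.

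We give a complete answer for smooth families that contain a regular *prior*, that is, a pairwise potential that favors agreement between its arguments. We do not assume any convex structure or order. Both are constructed from tightness. The classification, Theorem 3.3, has the following consequences.

- On an interval, a family is tight exactly when it is log-supermodular, or log-concave after one change of variable.
- The prior induces a Riemannian metric. If this metric is complete, tightness forces nonpositive curvature. If it also has no parallel vector field, tightness is equivalent to geodesic log-concavity.
- Over positive definite matrices, there are tight families that are not geodesically log-concave and whose underlying order is not a lattice.
- On a compact manifold, every prior gives an NP-hard MAP problem.

Several ingredients have precedents. Tightness in the convex case is a form of Jensen's inequality, familiar in nonpositive curvature [9]. Our cone condition on Hessians is the cross-positivity of Schneider and Vidyasagar [10], and it says that the gradient flow is differentially positive in the sense of [11]. In flat space, projection onto a cone gives substitutes for the lattice operations [12]. We have no such operations in curved space, so we instead couple a continuum of copies of the model, in the spirit of spatial coupling [13], and differentiate a stable solution as Casten and Holland did [14]. Hardness comes from a Max-Cut gadget of the kind used in [5], which we build inside a tangent space.

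## 2 Prerequisites

Let $\mathcal X$ be a connected smooth manifold without boundary. All potentials $f:\mathcal X^k\to\mathbb R$ are smooth, positive and bounded. We work with their energies $\phi=-\log f$, normalized to be nonnegative, so MAP inference is energy minimization. A *family* $\Gamma$ is any set of such energies, of any arities.

### 2.1 Priors and models

**Definition 2.1.** A symmetric energy $c:\mathcal X^2\to\mathbb R_{\ge0}$ is a **prior** if it vanishes exactly on the diagonal, the Hessian of $c(\cdot,z)$ at $z$ is positive definite for all $z$, and $c(x,z)\to\infty$ as $x$ leaves every compact set, locally uniformly in $z$. These Hessians define a Riemannian metric $g$ (cf. [15]). The prior is **regular** if

- (R1) for some $o\in\mathcal X$, the only critical point of $c(\cdot,o)$ is $o$, and
- (R2) for every $z$, the metric $(1+c(\cdot,z))\,g$ is complete.

Regular priors include robust penalties such as $\log(1+|x-y|^2)$ on $\mathbb R^d$, the squared distance on hyperbolic space, and the symmetrized $\chi^2$ divergence on the open simplex.

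Gradients, Hessians, distances and the curvature tensor $R$ refer to $g$. We need three facts about priors. First, $c-\frac12\mathrm{dist}^2$ vanishes to fourth order on the diagonal, since symmetry removes the cubic term. Writing $P_{ab}$ for parallel transport from $b$ to a nearby point $a$, it follows that

$$\nabla_1^2c(a,b)=I+O(\mathrm{dist}(a,b)^2),\qquad-\nabla_1\nabla_2c(a,b)=P_{ab}+O(\mathrm{dist}(a,b)^2).\tag{1}$$

Second, let $V$ be a smooth vector field along a geodesic $\gamma$, and let $W=(V(\tau),V(\tau+\delta))$. Then

$$\nabla^2c(W,W)=\delta^2\big(|V'|^2-\langle R(V,\gamma')\gamma',V\rangle\big)(\tau)+O(\delta^3).\tag{2}$$

To see this, put $x(s,\tau)=\exp_{\gamma(\tau)}sV(\tau)$. Differentiate $c(x(s,\tau),x(s,\tau+\delta))=\frac{\delta^2}2|\partial_\tau x|^2+O(\delta^3)$ twice in $s$ and use the Jacobi equation.

Third,

$$\nabla_2c(x,z)=\nabla_2c(x',z)\text{ for all }z\quad\Longrightarrow\quad x=x'.\tag{3}$$

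Indeed, $c(x,\cdot)-c(x',\cdot)$ is then constant, and it takes both of the values $\pm c(x,x')$.

Suppose that $\Gamma$ contains a prior $c$. A *factor* is a positive multiple of a member of $\Gamma$ in which each argument is either a variable or a fixed, observed point of $\mathcal X$. A **$\Gamma$-model** is a finite sum of factors, $E(x)=\sum_{\alpha\in\mathcal A}E_\alpha(x_\alpha)$, in which every variable has at least one *observation term*, a multiple of some $c(x_i,z)$. The sublevel sets of $E$ are therefore compact.

### 2.2 The MAP relaxation and graph covers

The relaxation minimizes $\sum_\alpha\int E_\alpha\,d\tau_\alpha$ over compactly supported probability measures $\tau_i,\tau_\alpha$ such that $\tau_\alpha$ has marginal $\tau_i$ for every $i\in\alpha$. Denote the infimum by $\mathrm{LP}(E)$. We call $\Gamma$ **tight** if $\mathrm{LP}(E)=\min E$ for every $\Gamma$-model.

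An $M$-cover $H$ of a model has $M$ copies of each variable and factor. It is specified by permutations $\pi_{\alpha i}\in S_M$: copy $l$ of factor $\alpha$ is attached to copy $\pi_{\alpha i}(l)$ of variable $i$. Its energy $E^H$ is again a $\Gamma$-model.

**Theorem 2.2** (Ruozzi [2])**.** $\mathrm{LP}(E)=\inf_M\inf_H\frac1M\min E^H$, *where $H$ ranges over the $M$-covers.*

This is stated in [2] for $\mathcal X=\mathbb R$, and the argument applies here as well. The empirical marginals of an assignment on a cover are locally consistent. Conversely, one rounds the measures to a fine finite net and applies the same identity for finite state spaces [16].

It suffices to consider *symmetric* covers, whose automorphisms permute the copies of each variable transitively. Given $H$, index the copies in a new cover by $\sigma\in S_M$, and attach copy $\sigma$ of $\alpha$ to copy $\pi_{\alpha i}\sigma$ of $i$. Right multiplication makes this cover symmetric. It covers $H$ through $\sigma\mapsto\sigma(1)$, so its normalized minimum is no larger than that of $H$.

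## 3 Tight families

We begin with coordinate-free versions of the two known classes.

**Definition 3.1.** A **midpoint map** is a map $m:\mathcal X^2\to\mathcal X$ with $m(x,x)=x$. An energy $\phi$ is **$m$-convex** if, for all $x,y\in\mathcal X^k$,
$$\phi\big(m(x_1,y_1),\dots,m(x_k,y_k)\big)\le\tfrac12\phi(x)+\tfrac12\phi(y).$$

For a closed convex cone $K$, let $K^*=\{q:\langle p,q\rangle\ge0\text{ for all }p\in K\}$. Call $K$ *acute* if $K\subseteq K^*$. A pair $(p,q)$ is *complementary* if $p\in K$, $q\in K^*$ and $\langle p,q\rangle=0$. By Moreau's decomposition, every vector equals $p-q$ for a unique complementary pair, and $p,q$ are Lipschitz functions of the vector.

**Definition 3.2.** A **parallel cone field** consists of acute closed convex cones $K_x\subset T_x\mathcal X$ with nonempty interior that are preserved by parallel transport. An energy $\phi$ is **$K$-submodular** if $\nabla^2\phi(x)(p,q)\le0$ for every $x\in\mathcal X^k$ and every complementary pair for $K_{x_1}\times\dots\times K_{x_k}$.

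For $\mathcal X=\mathbb R$ and $K=\mathbb R_{\ge0}$, this says that the off-diagonal entries of the Hessian are nonpositive, i.e., that $e^{-\phi}$ is log-supermodular. Both definitions are preserved by positive sums, by fixing arguments and by identifying arguments.

Call $\Gamma$ **hard** if there are $\epsilon>0$ and a finite list of factors such that it is NP-hard to estimate $\min E$ within $\epsilon|\mathcal A|$ for models built from that list.

**Theorem 3.3.** *Let $\Gamma$ contain a regular prior $c$. The following are equivalent.*

1. *$\Gamma$ is tight.*
2. *$\min E^H=2\min E$ for every $\Gamma$-model and each of its 2-covers $H$.*
3. *$\mathcal X$ is diffeomorphic to a product $\mathcal X_0\times\mathcal X_1$, where either factor may be a point, such that*
   - *every $\phi\in\Gamma$ is a sum $\phi_0+\phi_1$ of a function on $\mathcal X_0^k$ and a function on $\mathcal X_1^k$,*
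   - *all of the $\phi_0$ are $m$-convex for one midpoint map $m$ on $\mathcal X_0$, and*
   - *all of the $\phi_1$ are $K$-submodular for one parallel cone field $K$ on $\mathcal X_1$, with the metric induced by $c_1$.*

*If these conditions fail, then $\Gamma$ is hard.*

Theorem 2.2 gives $1\Rightarrow2$. The implication $2\Rightarrow3$ and the hardness statement are proved in Appendix A. We now prove $3\Rightarrow1$.

### 3.1 Tightness of the two classes

Under condition 3, every model and every cover separates into independent problems on $\mathcal X_0$ and $\mathcal X_1$. Up to constants, $c_0$ and $c_1$ are restrictions of $c$, so they are priors that satisfy (R2). We may therefore treat the two classes one at a time.

#### 3.1.1 Midpoint log-concavity

**Theorem 3.4.** *If $\Gamma$ contains a prior and all of its members are $m$-convex, then $\Gamma$ is tight.*

*Proof.* Let $Z$ be the set of minimizers on a symmetric cover. It is compact and closed under $m$. Take a dense sequence $z_j$ in $\mathcal X$ and weights $w_j>0$ such that $Q(x)=\sum_v\sum_jw_jc(x_v,z_j)$ converges locally uniformly.

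Suppose that $x$ and $y$ both minimize $Q$ on $Z$. Then the midpoint inequality is an equality for every term of $Q$. By density, $2c(m(x_v,y_v),z)=c(x_v,z)+c(y_v,z)$ for all $z$. Taking $z=m(x_v,y_v)$ gives $x_v=y_v$.

So $Q$ has a unique minimizer on $Z$. It is fixed by the automorphisms of the cover, and hence is the lift of an assignment of the base model. Theorem 2.2 finishes the proof. $\square$

#### 3.1.2 Conic log-supermodularity

The scalar proof in [2] sorts the copies of each variable. Sorting is not available here. We replace it with the following analog of Topkis's monotonicity theorem [17], which needs no lattice.

**Lemma 3.5.** *Let $\Gamma$ be $K$-submodular and contain a prior satisfying (R2). Let $F,\tilde F$ be $\Gamma$-models on the same $N$ variables with $\nabla(F-\tilde F)\in K^N$ everywhere. Then there are minimizers $x$ of $F$ and $\tilde x$ of $\tilde F$ such that $\psi(x)\le\psi(\tilde x)$ for every smooth $\psi$ with $\nabla\psi\in K^N$ everywhere.*

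*Proof.* Extend a complementary pair $(p,q)$ by parallel transport along a geodesic with velocity $u$. Polarizing (2) and using the $K$-submodularity of $c$ gives

$$\langle R(p,u)u,q\rangle\ge0.\tag{4}$$

The same inequality follows on $\mathcal X^N$ by summing over the coordinates.

Let $\theta:[0,1]\to[0,1]$ be smooth and nondecreasing, equal to $0$ on $[0,\frac13]$ and to $1$ on $[\frac23,1]$. Put $F_\tau=(1-\theta(\tau))F+\theta(\tau)\tilde F$. For $\eta>0$, minimize

$$\int_0^1\frac\eta2|\gamma'|^2+F_\tau(\gamma)\,d\tau$$

over curves in $\mathcal X^N$ with free endpoints. Each variable has an observation term in $F$ and one in $\tilde F$. On each of the intervals $\{\theta\le\frac12\}$ and $\{\theta\ge\frac12\}$, a bound on the integral therefore forces every coordinate of $\gamma$ to meet a fixed compact set and to have bounded length in a complete metric from (R2). Such curves stay in a compact set, so a smooth minimizer exists. It satisfies $\eta\gamma''=\nabla F_\tau(\gamma)$ and $\gamma'(0)=\gamma'(1)=0$, where primes on vector fields denote covariant derivatives.

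The second variation

$$I(U,W)=\int_0^1\eta\langle U',W'\rangle-\eta\langle R(U,\gamma')\gamma',W\rangle+\nabla^2F_\tau(U,W)\,d\tau$$

is positive semidefinite on all $H^1$ vector fields along $\gamma$. In a parallel frame, the cone $K^N$ is constant. We can thus write $\gamma'=p-q$, where $p$ and $q$ are Lipschitz, pointwise complementary, and zero at both endpoints. Differentiating the Euler–Lagrange equation and integrating against $q$ gives

$$I(\gamma',q)=\int_0^1\theta'\,\langle\nabla(F-\tilde F),q\rangle\,d\tau\ge0.$$

In the parallel frame, $\langle p(s)-p(t),q(s)-q(t)\rangle\le0$, so $\langle p',q'\rangle\le0$ almost everywhere. Together with (4) and $K$-submodularity, this gives $I(p,q)\le0$. Hence

$$I(q,q)=I(p,q)-I(\gamma',q)\le0.$$

It follows that $q$ lies in the kernel of $I$. So $q$ solves a homogeneous linear second order equation with the natural boundary condition $q'(0)=0$. As $q(0)=0$ too, $q$ vanishes identically. Thus $\gamma'\in K^N$, and by acuteness every $\psi$ in the statement is nondecreasing along $\gamma$.

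Finally, let $\eta\to0$. A smooth curve can follow near-minimizers of $F_\tau$ outside an arbitrarily small set of times while staying in a fixed compact set. The minimum value therefore tends to $\int\min F_\tau\,d\tau$. Consequently $\gamma$ passes through a near-minimizer of $F$ during $[0,\frac13]$ and a near-minimizer of $\tilde F$ during $[\frac23,1]$. Subsequential limits of these points are the required $x$ and $\tilde x$. $\square$

**Theorem 3.6.** *If $\Gamma$ is $K$-submodular and contains a prior satisfying (R2), then $\Gamma$ is tight.*

*Proof.* If $a'$ is reached from $a$ along a curve with velocity in $K$, call $\psi=c(\cdot,a)-c(\cdot,a')$ a *test function*. By $K$-submodularity, $-\nabla_1\nabla_2c$ maps $K$ into $K$, so $\nabla\psi\in K$. Since $K$ has nonempty interior, test functions separate points by (3), and their gradients span every tangent space by (1). Finitely many of them therefore separate the points of any given compact set.

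Suppose that a symmetric $M$-cover has $\min E^H<M\min E$. Choose a compact $B\subseteq\mathcal X$ that contains all coordinates of all points with $E^H\le\min E^H+1$. Choose finitely many test functions $\psi_j=c(\cdot,a_j)-c(\cdot,a_j')$ that separate the points of $B$. Add every term $c(x_i,a_j)$ to the base model, with weights so small that the strict inequality persists and the set $Z$ of minimizers of $E^H$ still has all of its coordinates in $B$.

Let $\Psi(x)$ be the vector with entries $\Psi_r(x)=\psi_j(x_v)$, where $r=(j,v)$. Choose a generic vector $\lambda$ with positive entries, so that $\langle\lambda,\cdot\rangle$ has a unique maximizer $\xi$ on the compact set $\Psi(Z)$. For each $r$ and small $\delta>0$,

$$F=E^H-\delta\lambda_r\Psi_r\qquad\text{and}\qquad\tilde F=E^H-\delta\langle\lambda,\Psi\rangle$$

are $\Gamma$-models, because of the added terms. Lemma 3.5 gives minimizers with $\Psi_r(x)\le\Psi_r(\tilde x)$. As $\delta\to0$, the left side tends to $\max_Z\Psi_r$ and the right side tends to $\xi_r$.

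A single point of $Z$ thus maximizes all of the $\Psi_r$. By symmetry, $\max_Z\psi_j(x_v)$ is the same for all copies $v$ of a given variable. Since the $\psi_j$ separate $B$, this point is the lift of an assignment of the base model, a contradiction. $\square$

## 4 Log-concavity vs. log-supermodularity in specific state spaces

We now apply the classification to particular state spaces. We first show that a midpoint map always yields a second order differential equation along whose solutions the energies are convex.

**Lemma 4.1.** *Let $\Gamma$ be $m$-convex and contain a prior. There are vectors $s(x,v)\in T_x\mathcal X$, locally bounded in $(x,v)\in T\mathcal X$, such that $s(x,tv)=t^2s(x,v)$ for all $t\in\mathbb R$ and*

$$\nabla^2\phi(x)(v,v)\ge\sum_i\langle\nabla_i\phi(x),s(x_i,v_i)\rangle\quad\text{for all }\phi\in\Gamma\text{ and all }x,v.\tag{5}$$

*Proof.* Let $y=m(\exp_x\epsilon v,\exp_x(-\epsilon v))$. Convexity of $c(\cdot,x)$ shows that $y=\exp_xu$ with $|u|=O(\epsilon)$. If $u\neq0$, take $z=\exp_x(-ru/|u|)$ for a small fixed $r$. For small $\epsilon$, convexity of $c(\cdot,z)$ gives

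$$c(x,z)+r|u|/2\le c(y,z)\le c(x,z)+O(\epsilon^2|v|^2).$$

Hence $s_\epsilon(x,v)=2u/\epsilon^2$ is $O(|v|^2)$. Taylor expansion of the midpoint inequality gives (5) for $s_\epsilon$, up to an error $o(1)$. Apply a Banach limit in $\log(1/\epsilon)$. Its translation invariance gives homogeneity for $t>0$. Averaging $s(x,v)$ with $s(x,-v)$ preserves (5) and gives homogeneity for all $t$. $\square$

### 4.1 Scalar MRFs

In the setting of [2], regularity of the prior is not needed.

**Corollary 4.2.** *Let $\mathcal X$ be an open interval and let $\Gamma$ contain a prior. Then $\Gamma$ is tight if and only if at least one of the following holds.*

1. *Every $e^{-\phi}$ with $\phi\in\Gamma$ is log-supermodular.*
2. *There is an increasing $C^1$ change of variable $x=h(t)$ that makes every $e^{-\phi(h(t_1),\dots,h(t_k))}$ log-concave.*

*Otherwise $\Gamma$ is hard.*

*Proof.* The first condition is sufficient by [2, Theorem 3.3], and the second by Theorem 3.4. If $\Gamma$ is tight, or is not hard, Proposition A.1 shows that it is submodular or $m$-convex.

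In the latter case, parametrize $\mathcal X$ by arc length and write $s(x,v)=\sigma(x)v^2$. Applying (5) to $c$ with $v=(1,1)$ gives $\sigma(x)-\sigma(y)\le O((x-y)^2)$ for nearby $x>y$. So $\sigma$ is nonincreasing, and in particular locally integrable. Define $h$ by $dt/dx=\exp\int\sigma$. Then $h'$ is locally Lipschitz and $h''=-\sigma(h)h'^2$ almost everywhere. By (5), $\phi(h(t_1),\dots,h(t_k))$ has a nonnegative second derivative almost everywhere on every line, so it is convex. $\square$

### 4.2 Complete metrics

**Corollary 4.3.** *Let $\Gamma$ contain a regular prior whose metric $g$ is complete. Then $\Gamma$ is tight if and only if condition 3 of Theorem 3.3 holds with every $\phi_0$ geodesically convex. In that case, $g$ has nonpositive sectional curvature. If $g$ has no nonzero parallel vector field, then $\Gamma$ is tight if and only if all of its members are geodesically convex.*

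*Proof.* Geodesic convexity implies $m$-convexity for a choice of geodesic midpoints. For the converse, we show that $s=0$ on $\mathcal X_0$.

Let $\gamma:[0,L]\to\mathcal X_0$ be the geodesic from $x$ with unit velocity $u$, and let $V$ be a field along it with $V(0)=v$ and $V(L)=0$. Apply (5) to $c_0$ at consecutive points of a subdivision of mesh $\delta$, divide by $\delta$, and sum. The two gradients of each term are $\mp\delta\gamma'+O(\delta^3)$, so the right side telescopes up to $O(\delta)$. By (2),

$$\int_0^L|V'|^2-\langle R(V,\gamma')\gamma',V\rangle\,d\tau\ge-\langle u,s(x,v)\rangle.$$

Let the tangential part of $V$ decay linearly on $[0,L]$. Let the normal part be the parallel transport of $v^\perp=v-\langle u,v\rangle u$ times a fixed cutoff supported in $[0,1]$. Letting $L\to\infty$ gives $-\langle u,s(x,v)\rangle\le C_x|v^\perp|^2$ for every unit $u$. The choices $u=\pm v/|v|$ show that $s\perp v$. Choosing $u$ proportional to $v-\epsilon s$ then gives $\epsilon|s|^2=O(\epsilon^2)$, so $s=0$.

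Now (5) is geodesic convexity. Applying it to $c_0$ and using (2) with $V$ parallel shows that $\mathcal X_0$ has nonpositive curvature.

If $\mathcal X_1$ is not a point, the centroid $w$ of the part of $K$ in the unit ball is a parallel vector field in the interior of $K$. This proves the last statement. It also shows that the symmetric operator $R_u=R(\cdot,u)u$ annihilates $w$. Write a top eigenvector of $R_u$ as $p-q$ with $(p,q)$ complementary. By (4),

$$\langle R_up,p\rangle+\langle R_uq,q\rangle\ge\langle R_u(p-q),p-q\rangle.$$

Since $|p-q|^2=|p|^2+|q|^2$, whichever of $p,q$ is nonzero is also a top eigenvector. It has positive inner product with $w$, so the top eigenvalue is $0$. $\square$

Completeness matters here. The symmetrized Kullback–Leibler divergence on the open simplex is convex in the usual coordinates, so it is tight by Theorem 3.4. Its metric is a multiple of the Fisher metric, which is incomplete and, in dimension at least two, positively curved. This is why Theorem 3.3 must allow midpoints that are not Riemannian.

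### 4.3 Covariance-valued MRFs

Let $\mathcal X$ be the positive definite $n\times n$ matrices, and let

$$c(A,B)=\tfrac12\mathrm{tr}(A^{-1}B+B^{-1}A)-n$$

be the symmetrized Kullback–Leibler divergence between centered Gaussians. This prior is regular. Its metric is the affine-invariant one, with geodesics $A^{1/2}e^{tV}A^{1/2}$.

**Corollary 4.4.** *The family consisting of $c$ and all energies $h(\mathrm{tr}\,MA)$ and $h(\mathrm{tr}\,MA^{-1})$, with $M\ne0$ positive semidefinite and $h\ge0$ smooth and concave, is tight.*

*Proof.* Parallel transport acts by congruences, so the positive semidefinite cones form a parallel field $K$ with $K=K^*$. In the coordinate $V$, complementary pairs $(P,Q)$ satisfy $PQ=0$.

The Hessians of $\mathrm{tr}\,MA^{\pm1}$ have the form $\mathrm{tr}\,M'(PQ+QP)$, so they vanish on complementary pairs. The gradients of these functions lie in $\pm K$. Composing with a concave $h$ therefore gives a $K$-submodular energy.

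The same computation handles the diagonal blocks of $\nabla^2c$. The mixed derivative of $\mathrm{tr}(A^{-1}B)$ in positive semidefinite directions $U,W$ is $-\mathrm{tr}(A^{-1}UA^{-1}W)\le0$. Now apply Theorem 3.6. $\square$

This family contains redescending robust losses such as $1-\exp(-y^TA^{-1}y)$. These are bounded and nonconstant, so they are not geodesically convex. For $n\ge2$, the semidefinite order is not a lattice.

### 4.4 Compact state spaces

**Corollary 4.5.** *If $\mathcal X$ is compact and has positive dimension, then $\{c\}$ is hard and is not tight, for every prior $c$.*

*Proof.* Otherwise, Proposition A.1 supplies a splitting $D_0\oplus D_1$ and cones $K$. If $D_1\ne0$, take a nonzero parallel field $w\in K$ as above. For fixed $a$, the derivative of $x\mapsto-\langle\nabla_2c(x,a),w(a)\rangle$ along $w$ is nonnegative everywhere and positive at $a$. This is impossible, because $w$ is divergence free and $\mathcal X$ is compact.

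Hence $D_1=0$, and $c$ is $m$-convex by Proposition A.1. The proof of Corollary 4.3 used only completeness to obtain $s=0$. So $c(\cdot,a)$ is geodesically convex on a compact manifold and is therefore constant, a contradiction. $\square$

For $c=1-\langle x,y\rangle$ on a sphere, the models are the ferromagnetic XY, Heisenberg and $O(n)$ models in site-dependent fields. Their ground state energy is thus NP-hard to approximate, although the Ising case is a minimum cut problem. The antiferromagnetic problem was shown to be hard to approximate in [18].

## 5 Discussion

Once a family contains a regular prior, tightness on all graphs has only two sources, averaging and order. They can coexist only on separate factors of the state space. On the tight side, the classification also has an algorithmic meaning. If a compact set is known to contain the coordinates of a MAP assignment, restricting the relaxation to a $\delta$-net of that set gives a finite linear program whose value is within $O(\delta)$ per factor of the optimum.

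Our results concern families. A particular model built from a hard family may still have a tight relaxation. We have not treated nonsmooth potentials or hard constraints. We also do not know whether regularity can be removed from Theorem 3.3. Condition (R1) is used only to make a local product structure global, and (R2) only to produce the minimizing curve in Lemma 3.5.

## A Proof of necessity and hardness in Theorem 3.3

The remaining claims of Theorem 3.3 follow from the next proposition.

**Proposition A.1.** *Let $\Gamma$ contain a prior. At least one of the following holds.*

- *(a) $\Gamma$ is hard, and some $\Gamma$-model has a 2-cover with $\min E^H<2\min E$.*
- *(b) There is a parallel orthogonal splitting $T\mathcal X=D_0\oplus D_1$, respected by all Hessian blocks of members of $\Gamma$, and a parallel field of acute cones $K$ spanning $D_1$ for which these Hessians satisfy Definition 3.2 within $D_1$. Moreover, condition 3 of Theorem 3.3 holds, with factors tangent to $D_0$ and $D_1$, if (R1) holds or if one of $D_0,D_1$ is zero.*

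We first magnify models near a point to obtain functions on tangent spaces. In the absence of a Max-Cut gadget, the covariances of the magnified models preserve a cone field. We then show that minimizers are unique in the directions orthogonal to a largest such field, and we turn this uniqueness into a midpoint map.

### A.1 Magnified models

Let $\mathcal E$ consist of the functions obtained from finite sums of factors by taking an infimum over some variables and adding a constant. For $a\in\mathcal X^k$, let $\mathcal B(a)$ be the set of continuous functions $h$ on $T_a\mathcal X^k$ for which there are **nonnegative** $f_\epsilon\in\mathcal E$ such that

$$f_\epsilon(\exp_a\epsilon v)\to h(v)\quad\text{locally uniformly as }\epsilon\to0.$$

These sets are closed under sums, positive multiples, and permuting or adding variables. By a diagonal argument, they are closed under locally uniform limits. Using $2c/\epsilon^2$, we see that they contain $|v-b|^2$ for every fixed $b$, and $|v-v'|^2$ for two variables with the same base point.

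**Lemma A.2.** *Let $h\in\mathcal B$.*

1. *If $\ell$ is affine and $h+\ell\ge0$, then $h+\ell\in\mathcal B$.*
2. *If $h(v,w)\to\infty$ as $|w|\to\infty$, locally uniformly in $v$, then $\min_wh(v,w)\in\mathcal B$.*
3. *Every translate of $h$ is in $\mathcal B$.*

*Proof.* When $\eta|v-b|^2$ is realized by observation terms, each of its sublevel sets corresponds to a set of $v$ that is bounded uniformly in $\epsilon$. After such a term is added, infima over $v$ therefore commute with the limit $\epsilon\to0$.

For part 1, write $h+\ell+\eta|v|^2=h+\eta|v-b|^2+\kappa$ with $\kappa$ constant. The natural approximants of the right side have infima at least $-o(1)$, so a vanishing shift makes them nonnegative. Then let $\eta\to0$.

For part 2, add $\eta|w|^2$, take the infimum over $w$, and let $\eta\to0$.

For part 3, the first two parts show that $\min_w\{h(w)+\lambda|v+b-w|^2\}\in\mathcal B$. This tends to $h(v+b)$ locally uniformly as $\lambda\to\infty$. $\square$

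For a nonempty compact $A\subset T_a\mathcal X$, let $\rho_A=\min\{\mathrm{dist}(\cdot,A),1\}$. Call $A$ *enforceable* if, for every $\delta>0$, some $h\in\mathcal B(a)$ satisfies $h\ge\rho_A$ everywhere and $h\le\delta$ on $A$.

**Lemma A.3.** *Let $D\subseteq T_a\mathcal X$ be a subspace. Suppose that a coercive $h\in\mathcal B(a)$ has at least two minimizers, and that all of its minimizers lie on a sphere in a translate of $D$. Then $\{0,e\}$ is enforceable for some nonzero $e\in D$.*

*Proof.* Translates of enforceable sets are enforceable. Fix $\delta>0$, let $A,A'$ be enforceable with $A\cap A'\neq\emptyset$, and let $k=|v-b|^2$. By compactness, for large $\lambda$ and then large $T$,

$$T(h-\min h)+\delta\ge\rho_{\arg\min h},\qquad T(\rho_A+\rho_{A'})+\delta\ge\rho_{A\cap A'},$$
$$\lambda(k-\min\nolimits_Ak)+T\rho_A+\delta\ge\rho_{\arg\min_Ak}.$$

Replace $\rho_A$ and $\rho_{A'}$ on the left by enforcing functions that are at most $\delta/T$ on their sets. By Lemma A.2, this shows that the three sets on the right are enforceable.

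Among the enforceable subsets of $D$ that have at least two points and lie on a sphere, choose $A$ with affine hull $L$ of least dimension. Let $\Sigma\subset L$ be the sphere containing $A$, and suppose that $\dim L\ge2$.

If $A=\Sigma$, intersecting $A$ with a small translate in $L$ lowers the dimension. If $A\ne\Sigma$, then $\mathrm{conv}\,A$ has a relative boundary point strictly inside $\Sigma$. A supporting hyperplane at that point meets $A$ in at least two points. As $A$ lies on a sphere, this intersection is $\arg\min_A|v-b|^2$ for a suitable $b$, which again lowers the dimension.

So $\dim L=1$ and $A$ has two points. Translate one of them to $0$. $\square$

### A.2 Hardness

A *cut gadget* is an enforceable set $\{0,e\}\subset T_a\mathcal X$ together with an $h\in\mathcal B(a,a)$ such that

$$h(0,0)+h(e,e)>h(0,e)+h(e,0).$$

**Lemma A.4.** *If there is a cut gadget, then (a) holds.*

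*Proof.* Symmetrize $h$, add a suitable multiple of $|v|^2+|v'|^2$ or of $|v-e|^2+|v'-e|^2$, and rescale. We may then assume that $h=\kappa-1_{\{v\ne v'\}}$ on $\{0,e\}^2$. Let $\beta(v)$ be the nearer of $0$ and $e$, let $\rho=\rho_{\{0,e\}}$, and fix $\delta>0$. For large $T$,

$$h(v,v')+T\rho(v)+T\rho(v')\ge\kappa-1_{\{\beta(v)\ne\beta(v')\}}-\delta\quad\text{everywhere}.$$

Replace $\rho$ by an enforcing function that is at most $\delta/T$ on $\{0,e\}$. Add $\eta(|v|^2+|v'|^2)$ with $2\eta|e|^2=\delta$, realized by observation terms. Outside a bounded set of $(v,v')$, these observation terms alone exceed $\kappa$. On that bounded set the approximants converge uniformly. For small $\epsilon$, we therefore obtain $f\in\mathcal E$ and a two-valued map $\beta$ on $\mathcal X$ with

$$f(x,y)\ge\kappa-1_{\{\beta(x)\ne\beta(y)\}}-5\delta\ \text{ on }\mathcal X^2,\qquad f(x,y)\le\kappa-1_{\{x\ne y\}}+5\delta\ \text{ on }\{a,\exp_a\epsilon e\}^2.$$

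The slack lets us give every hidden variable of $f$ an observation term of small weight.

Place a copy of $f$, with its own hidden variables, on each edge of a graph with $n$ edges. Up to an additive constant per edge, this is a $\Gamma$-model with $O(n)$ factors from a fixed list. Its minimum is within $5\delta n$ of $\kappa n-\mathrm{maxcut}$. It is NP-hard to estimate Max-Cut within $\epsilon_0n$ for some $\epsilon_0>0$ [19], so choosing $\delta$ small shows that $\Gamma$ is hard.

The model on a hexagon is a 2-cover of the model on a triangle. The maximum cuts are $6$ and $2$, so $\min E^H<2\min E$ when $\delta<1/30$. $\square$

From now on, we assume that there is no cut gadget and prove (b).

### A.3 The cone field

Consider the positive definite quadratic forms $\frac12\langle y,Ay\rangle$ in $\mathcal B$. Let $S(a,b)$ be the closure of the set of blocks $(A^{-1})_{ij}:T_b\mathcal X\to T_a\mathcal X$, taken over all such forms and all variables $i,j$ with base points $a,b$. The sets $S(a,a)$ contain the identity, and $S$ is closed under transposition and positive scaling.

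It is also closed under composition. Join two forms $A,A'$ by the term $\frac t2|y_j-y'_l|^2$, where $y_j$ and $y_l'$ have the same base point. The block of the new inverse between $y_i$ and $y'_r$ is $t(A^{-1})_{ij}(A'^{-1})_{lr}+O(t^2)$. Rescale and let $t\to0$.

If $\{0,e\}\subset T_z\mathcal X$ is enforceable, then

$$\langle e,We\rangle\ge0\quad\text{for all }W\in S(z,z).\tag{6}$$

Indeed, Lemma A.2 puts

$$h_t(v,v')=\min_y\Big\{\tfrac12\langle y,Ay\rangle+\tfrac t2|v-y_i|^2+\tfrac t2|v'-y_j|^2\Big\}$$

in $\mathcal B(z,z)$, and

$$h_t(0,0)+h_t(e,e)-h_t(0,e)-h_t(e,0)=-t^2\langle e,(A^{-1})_{ij}e\rangle+O(t^3).$$

Since there is no cut gadget, this quantity cannot be positive.

Next, fix $\phi\in\Gamma$ and $a\in\mathcal X^k$. By (1) and the implicit function theorem, for small $t>0$ there are points $b_i$ within $O(t)$ of $a_i$ such that $a$ is a critical point of

$$f_t(x)=t\phi(x)+\sum_ic(x_i,b_i).$$

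Since $\phi\ge0$ and $f_t(a)=O(t)$, all minimizers of $f_t$ lie in a small chart around $a$ in which $f_t$ is strictly convex. So $a$ is the global minimizer. Magnifying $(f_t-f_t(a))/\epsilon^2$ and using (1) shows that $\mathcal B(a)$ contains a form with matrix

$$A_t=I+t\nabla^2\phi(a)+O(t^2).$$

Therefore all blocks of $A_t^{-1}=I-t\nabla^2\phi(a)+O(t^2)$ belong to $S$. In particular, $-\nabla_1\nabla_2c(a,b)\in S(a,b)$. Composing these maps along a fine subdivision of a curve and using (1), we find that $S$ contains all parallel transports.

Consider the fields of acute closed convex cones $K_a\subseteq T_a\mathcal X$ that satisfy $S(a,b)K_b\subseteq K_a$ for all $a,b$. The zero field is one of them, and each is parallel. Choose one whose span $D_1$ has the largest dimension, and let $D_0=D_1^\perp$.

As $S$ is closed under transposition, it preserves both $D_1$ and $D_0$. Hence so do the blocks of $\nabla^2\phi$. For a complementary pair $(p,q)$ within $D_1^k$,

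$$0\le\langle q,A_t^{-1}p\rangle=-t\nabla^2\phi(p,q)+O(t^2),$$

so $\nabla^2\phi(p,q)\le0$. This proves the first sentence of (b).

The maximality of $K$ implies that

$$\{0,e\}\text{ is not enforceable for any nonzero }e\in D_0.\tag{7}$$

Otherwise, with $z$ the base point of $e$, the sets $S(a,z)e$ would lie in $D_0$. By (6), they would satisfy $\langle We,W'e\rangle=\langle e,W^TW'e\rangle\ge0$. Together with $K$, they would generate an invariant acute field of larger dimension.

### A.4 The product structure

If $D_0$ or $D_1$ is zero, the product structure is trivial. Otherwise, assume (R1). A parallel orthogonal splitting makes $\mathcal X$ locally a Riemannian product [20]. In product charts, the mixed derivatives of each $\phi\in\Gamma$ between $D_0$ and $D_1$ vanish.

Let $u=c(\cdot,o)$, let $G_j$ be the $D_j$ component of $\nabla u$, and let $\Phi_t$ be the flow of

$$-\frac{G_0}{1+|G_0|^2}-\frac{G_1}{1+|G_1|^2}.$$

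Along this flow, $|du/dt|\le2$. The sublevel sets of $u$ are compact, so the flow exists for all real $t$. By (R1), every forward orbit converges to $o$. In a product chart, each summand of the vector field depends only on its own coordinates, so $\Phi_t$ preserves $D_0$ and $D_1$.

Near $o$, write $u=u_0+u_1$. Let $U=U_0\times U_1$ be a product of small sublevel sets of $u_0$ and $u_1$. It is forward invariant, and the flow on it is a product flow. Identify $U_j$ with its slice through $o$, and put $\mathcal X_j=\bigcup_{t\ge0}\Phi_{-t}U_j$. Define

$$\Theta(y_0,y_1)=\Phi_{-t}(\Phi_ty_0,\Phi_ty_1),$$

where $t$ is large and the pair is formed in $U$. This does not depend on $t$. It restricts to a diffeomorphism from $\Phi_{-t}U_0\times\Phi_{-t}U_1$ onto $\Phi_{-t}U$ for every $t\ge0$. So $\Theta:\mathcal X_0\times\mathcal X_1\to\mathcal X$ is a diffeomorphism, and it takes the two factor directions to $D_0$ and $D_1$.

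The vanishing of the mixed derivatives now gives $\phi=\phi_0+\phi_1$ globally. By A.3, every $\phi_1$ is $K$-submodular.

### A.5 The midpoint map

Identify $\mathcal X_0$ with a slice of $\mathcal X$, and $\phi_0$ with the restriction of $\phi$. Fix a countable dense set $\Delta\subseteq\mathcal X_0$. We may assume that $\mathcal X_0$ is not a point.

**Lemma A.5.** *Let $f$ be a locally uniformly convergent series of factors on $\mathcal X^N$ that includes a positive multiple of $c(x_i,z)$ for every $i$ and every $z\in\Delta$. Then $f$ has a unique minimizer on $\mathcal X_0^N$.*

*Proof.* Suppose that two minimizers differ, say in the first variable. By (3), applied to $c_0$, they give different values of $\nabla_2c_0(x_1,z)$ for some $z\in\Delta$. Let $\lambda c(x_1,z)$ be the corresponding term of $f$, and set

$$F(y)=\min_{x\in\mathcal X^N}\{f(x)-\lambda c(x_1,z)+\lambda c(x_1,y)\}.$$

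For $y$ near $z$, the minimizers stay in a compact set. So $F$ is Lipschitz near $z$, and Danskin's theorem [21] gives, locally uniformly in $v$,

$$\frac{F(\exp_z\epsilon v)-F(z)}{\epsilon}\to\min_{p\in P}\langle p,v\rangle,\qquad P=\{\lambda\nabla_2c(x_1,z):x\in\arg\min f\}.$$

Since $f$ and $c$ split, $P=P_0\times P_1$ with $P_j\subset D_j$. By the choice of $z$, the set $P_0$ has at least two points.

Truncating the series gives nonnegative $F_\epsilon\in\mathcal E$ that are within $\epsilon^2$ of $F$ on a fixed neighborhood of $z$. For a large constant $C$ and all small $\epsilon$, the functions

$$\frac{F_\epsilon(y)-F(z)}{\epsilon}+\frac{c(y,z)}{\epsilon^2}+C$$

are nonnegative. Near $z$ this follows from the Lipschitz bound, and elsewhere the second term dominates. By Lemma A.2, for every $b$ the set $\mathcal B(z)$ contains

$$\min_{p\in P}\langle p-b,v\rangle+\tfrac12|v|^2+\text{const}.$$

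The minimizers of this function are the vectors $b-p$, where $p$ is a point of $P$ farthest from $b$. Let $b_0$ be the center of the smallest ball in $D_0$ containing $P_0$, so that $P_0$ has at least two farthest points. Let $b_1=-p_1$, where $p_1\in P_1$ has maximum norm, so that $P_1$ has exactly one. With $b=b_0+b_1$, Lemma A.3 applies to $D_0$ and contradicts (7). $\square$

The last step uses a scalarization argument of the type due to Arrow, Barankin and Blackwell [22].

**Lemma A.6.** *For any $x,y\in\mathcal X_0^N$ and any finite list of factors $f_j$, there is $z\in\mathcal X_0^N$ with $f_j(z)\le\frac12f_j(x)+\frac12f_j(y)$ for all $j$.*

*Proof.* Extend the list by all observation terms with centers in $\Delta$. Choose weights $w_j>0$ with sum $1$ such that $\sum_jw_jf_j$ converges locally uniformly on $\mathcal X^N$. Put $\bar f_j=\frac12f_j(x)+\frac12f_j(y)$ and $\chi(t)=\beta^{-1}\log(1+e^{\beta t})$. Note that $\chi(t)\ge\max\{t,0\}$ and $0<\chi'<1$. Minimize

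$$J(\nu)=\sum_jw_j\,\chi\Big(\int f_j\,d\nu-\bar f_j\Big)$$

over probability measures $\nu$ on $\mathcal X_0^N$. The functional is weakly lower semicontinuous, and the observation terms make its sublevel sets weakly compact. So a minimizer $\nu$ exists. Comparing it with $\frac12(\delta_x+\delta_y)$ gives $J(\nu)\le\beta^{-1}\log2$.

Let $f=\sum_j\lambda_jf_j$, where $\lambda_j=w_j\chi'(\int f_j\,d\nu-\bar f_j)\in(0,w_j)$. Differentiating $J$ in the direction of an arbitrary point mass gives $\int f\,d\nu\le\min_{\mathcal X_0^N}f$. By Lemma A.5, $\nu$ is a point mass at some $z_\beta$. Hence

$$f_j(z_\beta)\le\bar f_j+\frac{\log2}{\beta w_j}\quad\text{for every }j.$$

The observation terms keep $z_\beta$ in a compact set. Any limit point as $\beta\to\infty$ is the required $z$. $\square$

Finally, consider the compact product space

$$\prod_{(x,y)\in\mathcal X_0^2}\{z\in\mathcal X_0:c(z,x)\le\tfrac12c(y,x)\}.$$

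Each of its elements is a midpoint map. Each instance of the inequality in Definition 3.1 for some $\phi_0$ defines a closed subset.

Finitely many instances involve only finitely many pairs $(x,y)$. Apply Lemma A.6 with one variable for each such pair, taking the first and second entries of the pairs as the two assignments. Include the given instances and the factors $c(\cdot,x)$ in the list. This shows that the closed subsets have the finite intersection property. Any $m$ in their common intersection makes every $\phi_0$ $m$-convex. This proves Proposition A.1, and with it Theorem 3.3. $\square$
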